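# Lower bounds in the number of components for sparse PCA on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods for nonsmooth manifold optimization are commonly tested on $l_1$-penalized Sparse Principal Component Analysis (SPCA) over $\mathrm{St}(n,p)$. We study how their worst-case iteration count must depend on $p$. We consider randomized methods that multiply the covariance matrix, of norm at most one, by polynomially many vectors per round. They must return a point that is $\epsilon$-stationary in the Frobenius norm, with $\epsilon\le1$. Up to logarithmic factors, and in dimension polynomial in $p/\epsilon$, we prove that: (i) $\sqrt p/\epsilon$ rounds are necessary if the output must be no worse than the initial point; (ii) $p/\epsilon^2$ rounds are necessary if it must lie in a small spectral-norm ball around a warm start, although this ball contains a global minimizer; and (iii) $p/\epsilon^2$ rounds are necessary in setting (i) for methods that preserve block diagonal structure, such as the inertial Riemannian gradient ADMM and ManPG. Bounds (ii) and (iii) are attained up to logarithmic factors. A gap remains in (i).

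*Key words:* Stiefel manifold; Sparse principal component analysis; Nonsmooth optimization; Oracle complexity; $\epsilon$-stationary solution.

## 1 Introduction

Orthogonality constraints and nonsmooth penalties occur together in many problems of statistics and machine learning. A standard example is SPCA [2],

$$\min\ F(X):=-\tfrac12\mathrm{Tr}(X^\top\Sigma X)+\mu\|X\|_1\quad\text{s.t. } X\in\mathrm{St}(n,p),\tag{1}$$

where $\mu>0$ and the covariance matrix is normalized so that $0\preceq\Sigma\preceq I$.

Many algorithms apply to (1). ManPG [3] needs $O(\epsilon^{-2})$ outer iterations. The splitting methods SOC [4] and MADMM [5] were followed by Riemannian ADMM variants with bounds $O(\epsilon^{-4})$ [6] and $O(\epsilon^{-3})$ [7]. Si et al. [8] obtain $O(\epsilon^{-2})$ under a compatibility condition on the manifold and the penalty. Wang et al. [1] propose the inertial Riemannian gradient ADMM (iRG-ADMM) and state an $O(\epsilon^{-2})$ bound under an implicit Lipschitz subgradient assumption. They also report that its running time on (1) hardly changes with $p$. We ask whether a guarantee can share this insensitivity.

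Lower bounds are known for related problems. Carmon et al. [9] prove $\Omega(\epsilon^{-2})$ for general smooth functions. Hamaguchi et al. [10] prove it for deterministic methods on a quadratic function over a known polytope. Neither construction is an instance of (1). For PCA without a penalty, Simchowitz et al. [11] show that the number of single matrix-vector products grows linearly with $p$. This does not force the number of block products, and hence of iterations, to grow in the same way.

Placing $p$ hard problems side by side does not settle the question. A column may enter the rows of another problem and exert a force there through the orthogonality constraint. The multipliers of this constraint have no dimension-free bound, because the subgradient at a zero entry is free. Controlling this interaction is the main issue. With logarithmic factors omitted and $\epsilon\le1$, our contributions are as follows.

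- Every randomized method needs $\sqrt p/\epsilon$ rounds to find an $\epsilon$-stationary $X$ with $F(X)\le F(X^0)$. The proof eliminates the multipliers by rotating each column against a part of itself that has mass at every sparsity scale.
- Every randomized method needs $p/\epsilon^2$ rounds to find an $\epsilon$-stationary point in a small spectral-norm ball around $X^0$. The proof shows that all such points are almost block diagonal.
- For methods that preserve block diagonal structure, the complexity of the first task is $p/\epsilon^2$.

For unrestricted methods on the first task, we do not close the gap between $\sqrt p/\epsilon$ and $p/\epsilon^2$.

Our building block follows the zero-chain principle of [9] and resembles a layered associative memory [15]. The use of spiked Gaussian matrices and Gaussian conditioning against adaptive queries follows [11]. We also use the Calderón–Zygmund stopping argument [17].

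Section 2 fixes the model, Section 3 proves the lower bounds, Section 4 compares them with algorithms, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the entrywise $l_1$-norm. The tangent projection is $\mathbf{Proj}_X(V)=V-X\,\mathrm{sym}(X^\top V)$. The map $\mathrm{clip}_\lambda$ projects each entry onto $[-\lambda,\lambda]$, and $\mathrm{soft}_\lambda(v)=v-\mathrm{clip}_\lambda(v)$. The negative part of $v$ is $v^-$. The letter $\zeta$ denotes a standard Gaussian variable or vector. Throughout, $\kappa:=p/\epsilon^2$.

### 2.2 Stationarity and the oracle

**Definition 1** A point $X\in\mathrm{St}(n,p)$ is *$\epsilon$-stationary* if there are $X'$ and $G\in\mu\,\partial\|X'\|_1$ with
$$\|X-X'\|_F\le\epsilon,\qquad \|\mathbf{Proj}_X(G-\Sigma X)\|_F\le\epsilon .$$

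An $\epsilon/2$-stationary triple in the sense of [1, Definition 7], measured in the Frobenius norm, gives such a point. We do not ask a method to produce $X'$ or $G$.

**Definition 2** A *method of width $q$* receives $n,p,\mu,\epsilon$ and $X^0\in\mathrm{St}(n,p)$. In each round it chooses $V\in\mathbb R^{n\times q}$ and receives $\Sigma V$. Randomization and all other computation are free.

When the rows are split into $p$ equal blocks, we call $X$ *block diagonal* if its $c$-th column vanishes outside the $c$-th block for every $c$.

### 2.3 Probabilistic tools

**Lemma 1** [13,14]

*(i) Let $W$ be an $m\times m$ standard Gaussian matrix and $\mathcal K$ a symmetric subset of the unit ball. For an absolute constant $c$, each of the bounds*
$$\|W\|\le2\sqrt m+u,\qquad \sup_{z,z'\in\mathcal K}|\langle z',Wz\rangle|\le c\,\mathbb E\sup_{z\in\mathcal K}\langle\zeta,z\rangle+u$$
*holds with probability at least $1-e^{-u^2/2}$.*

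*(ii) Let $d,d_1,\dots,d_{n'}\in\mathbb R^{N}$ be i.i.d., and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then*
$$\mathbb E\sup_{\|y\|\le R}\Big\|\frac1{n'}\sum_i d_i\psi(\langle d_i,y\rangle)-\mathbb E\,d\,\psi(\langle d,y\rangle)\Big\|\le4RN\sqrt{\mathbb E\|d\|^4/n'}.$$

Part (i) combines the Gordon and Chevet inequalities with Gaussian concentration. Part (ii) is symmetrization and contraction, applied to each coordinate.

## 3 The lower bounds

We first fix the parameters.

**Assumption 1** (i) $0<\epsilon\le1$, $q\le\kappa^B$ for a constant $B\ge1$, and $\kappa$ is sufficiently large.

(ii) $T=2^\ell$ and $R=\frac12K\sqrt{\ell T}$, where either $K=\ell^C$ or $K=\ell^C\sqrt T$. Here $\ell$ is the largest integer with $6\ell^{C+1}R\le\sqrt\kappa$.

(iii) $k=p^2q$ and $m=(kT)^2$. In particular, $\log m=O(\ell)$.

The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$ whose exponents are absolute and do not depend on $C$. The absolute constant $C$ is chosen last, large in comparison with these exponents. Unless stated otherwise, constant factors may depend on $B$ and on a small absolute constant $\delta$ fixed in Lemma 5. The symbol $o(1)$ refers to $\kappa\to\infty$.

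### 3.1 Description of the hard instances

*The hidden chain.* Let $S_1,\dots,S_T\subset\{1,\dots,m\}$ contain each index independently with probability $\delta$. Set
$$\nu=(\delta(1-\delta)m)^{-1/2},\quad v_j=\nu\mathbf 1_{S_j},\quad u_j=v_j-\nu\delta\mathbf 1,\quad M_j=u_ju_{j-1}^\top+\frac{6W_j}{\sqrt m},$$
where $W_2,\dots,W_T$ are independent standard Gaussian matrices. We call the parts of $z=(z_1,\dots,z_T)\in(\mathbb R^m)^T$ its *layers*.

Let $\mathcal K=\{v:\|v\|\le1,\ \nu\|v\|_1\le1\}$. Hölder's inequality gives $\langle\zeta,v\rangle\le\|\zeta\|_4\|v\|_1^{1/2}\|v\|^{1/2}$, so $\mathbb E\sup_{\mathcal K}\langle\zeta,v\rangle\le(3\delta)^{1/4}\sqrt m$. By Lemma 1(i) and Hoeffding's inequality, with probability $1-o(1)$, all $j$ satisfy
$$|S_j|=(1+o(1))\delta m,\qquad\|M_j\|\le14,\qquad\sup_{v,v'\in\mathcal K}|\langle v',W_jv\rangle|\le c'\delta^{1/4}\sqrt m,\tag{2}$$
with $c'$ absolute.

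*The thresholding rows.* Put $\gamma=1/200$, $\tau=\nu/\sqrt\delta$ and $s=2\ell+1$. We define pairs $(d_\alpha,\lambda_\alpha)$, each consisting of a random vector in $\mathbb R\times\mathbb R^{mT}$ and a threshold.

- For a dyadic interval $J\subset\{1,\dots,T\}$, let $r_J=12$ if $|J|=1$ and $r_J=\sqrt{\ell|J|}$ otherwise. Take $\lambda_J=Kr_J$ and $d_J=((K+1)r_J/R,\ \zeta_J)$, where $\zeta_J$ is standard Gaussian on the layers in $J$ and zero elsewhere.
- For a coordinate $i$ of $z$, take $\lambda_i=\tau/\sqrt\ell$ and $d_i=(0,\sqrt\ell\,e_i)$.

For $y=(t,z)$, define
$$\Phi(y)=\tfrac12\sum_\alpha\mathbb E\,\mathrm{soft}_{\lambda_\alpha}(\langle d_\alpha,y\rangle)^2,\qquad\Gamma=\Big(\sum_\alpha\lambda_\alpha^2\Big)^{1/2}=(2+o(1))\sqrt\ell R .$$

**Lemma 2** *There are $n'$ with $mT\le n'\le m^{O(1)}$ and $D\in\mathbb R^{n'\times(1+mT)}$ such that $\mu_0:=\Gamma/\sqrt{n'}\le1/m$ and $\|D\|=O(\sqrt\ell)$. The entries of the first column of $D$ lie in $[0,(1+1/K)\mu_0/R]$. For $\|y\|\le R$,*
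$$\|D^\top\mathrm{soft}_{\mu_0}(Dy)-\nabla\Phi(y)\|\le\frac1{mR},\qquad\Big|\tfrac12\|\mathrm{soft}_{\mu_0}(Dy)\|^2-\Phi(y)\Big|\le\frac1m.\tag{3}$$

PROOF. Choose $\alpha$ with probability $\lambda_\alpha^2/\Gamma^2$ and set $d=(\Gamma/\lambda_\alpha)d_\alpha$. Then
$$\mathbb E\,d\,\mathrm{soft}_\Gamma(\langle d,y\rangle)=\nabla\Phi(y),\qquad \mathbb E\,dd^\top=\mathrm{diag}(O(\ell),sI),\qquad \mathbb E\|d\|^4\le m^{O(1)}.$$
Let the rows of $D$ be independent copies of $d/\sqrt{n'}$. The first column then has the stated form. Apply Lemma 1(ii) with $\psi=\mathrm{soft}_\Gamma$ and with the identity. For a polynomially large $n'$, some realization satisfies the norm bound and the first inequality in (3). Integrating from $0$ to $y$ gives the second. ■

We fix such a matrix $D$, independently of the hidden chain.

*One block.* Let $n_a=\lceil n'/\ell^{10}\rceil$, and let $a\in\mathbb R^{n_a}$ be the positive unit vector with $a_i$ proportional to $i^{-1/2}$. Then
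$$\sum_{i\le j}a_i=\tilde\Omega(\sqrt j)\quad(j\le n_a),\qquad\mu_0\sqrt{n_a}=(2+o(1))R\ell^{-9/2}.\tag{4}$$
For $x=(h,z,w)\in\mathbb R^{n_a}\times\mathbb R^{mT}\times\mathbb R^{n'}$, write $t=\langle a,h\rangle$, $\hat t=t/R$ and $y=(t,z)$. Let $\beta\in\mathbb R^{mT}$ have layers $(\tau-\gamma\nu/2)\mathbf 1$, with $\gamma u_1$ added to the first layer. Define a symmetric matrix $Q$ by
$$\begin{aligned}\tfrac12x^\top Qx={}&\tfrac12\|h-ta\|^2-\hat t\big(\mu_0\langle\mathbf 1,h\rangle+\langle\beta,z\rangle\big)-\gamma\sum_{j=2}^T\langle z_j,M_jz_{j-1}\rangle\\&+\tfrac s2\|z\|^2+\tfrac12\|w\|^2-\langle w,Dy\rangle .\end{aligned}\tag{5}$$
Set $E(x)=\frac12x^\top Qx+\mu_0\|x\|_1$ and $x^0=(Ra,0,0)$, so that $E(x^0)=0$. Under (2), $\|Q\|\le3\ell$.

*The instance.* Take
$$\Sigma=I_p\otimes\frac{3\ell I-Q}{6\ell},\qquad\mu=\frac{\mu_0}{6\ell R},\qquad X^0=I_p\otimes\frac{x^0}R.\tag{6}$$
Under (2), $0\preceq\Sigma\preceq I$. The dimension is $n\le\kappa^{O(B)}$.

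### 3.2 Analysis of one block

The first lemma shows that the chain can be followed by only one layer per round.

**Lemma 3** *Suppose that a method knows $u_1$ and runs for at most $T-2$ rounds. In each round it submits $k$ vectors $z$ and receives all products $M_jz_{j-1}$ and $M_j^\top z_j$. It then outputs $k$ vectors. With probability $1-o(1)$, every output satisfies $|\langle u_T,z_T\rangle|\le\|z_T\|/100$.*

PROOF. Treat the outputs as the queries of round $T-1$. Orthonormalize the queries within each layer, and let $V_j^i$ be their span in layer $j$ through round $i$.

Consider a stronger oracle. For a new unit query $v$ in layer $j$ and each adjacent layer $j'$, it returns
$$\langle u_j,v\rangle u_{j'}+6\zeta/\sqrt m,\tag{7}$$
with fresh noise $\zeta$. Given the $u_j$ and the past, each Gaussian matrix remains standard Gaussian between the orthogonal complements of its earlier right and left queries. Hence the part of a true response that is not already determined has the law of a known projection of (7). The oracle (7) can therefore simulate the true one.

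Round each coefficient $\langle u_j,v\rangle$ in (7) toward zero to a multiple of $m^{-2}$. There are at most $2kT^2$ responses, and $\|u_j\|=O(1)$. The Kullback–Leibler divergence between the two experiments is thus $O(kT^2m^{-3})=o(1)$. By Pinsker's inequality, it suffices to treat the rounded experiment.

We need a standard expansion at low signal-to-noise ratio (cf. [16]). Let $U$ be a coordinate of $\sqrt m\,u_j$. It is bounded, with mean zero and variance one. We have
$$\mathbb E[U\mid\sqrt\sigma U+\zeta]=f(\sqrt\sigma\zeta+\sigma U,\sigma),\qquad f(x,\sigma)=\frac{\mathbb E\,Ue^{xU-\sigma U^2/2}}{\mathbb E\,e^{xU-\sigma U^2/2}}.$$
The function $f$ has bounded gradient, $f(0,0)=0$ and $\partial_xf(0,0)=1$. By dominated convergence, the posterior mean has second moment $\sigma+o(\sigma)$ as $\sigma\to0$. Fix a constant $0<\varphi\le10^{-4}$ such that this moment is at most $2\sigma$ for $\sigma\le\varphi$.

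Fix $j\ge2$. The experiment involves $u_j$ through two lists of numbers: the at most $2kT$ coefficients $c_i$ that multiply $u_j$, and the at most $kT$ rounded values of $\langle u_j,v\rangle$. There are $e^{O(kT\log m)}=e^{o(m)}$ possible pairs of lists. Fix a pair with $\sum c_i^2\le2\varphi$, and run the experiment with these prescribed numbers and the same noise variables.

This run depends on $u_j$ only through the observations $c_iu_j+6\zeta_i/\sqrt m$. Condition on them and on all randomness other than $u_j$ and these $\zeta_i$. The coordinates of $u_j$ remain independent, each in an interval of length $\nu$. The span $V$ of all queries in layer $j$ is now fixed, and $\dim V\le kT$. Let $\bar u$ be the posterior mean. Hoeffding's inequality and a net of the unit sphere of $V$ give
$$\|P_V(u_j-\bar u)\|\le\sqrt\varphi/2$$
with probability $1-e^{-\Omega(m)}$.

Unconditionally, $\|\bar u\|^2$ is a sum of $m$ independent terms in $[0,\nu^2]$. Its mean is at most $2\sum c_i^2/36\le\varphi/9$. Hence $\|\bar u\|\le\sqrt\varphi/2$ with probability $1-e^{-\Omega(m)}$. By a union bound, with probability $1-o(1)$ we have $\|P_Vu_j\|^2\le\varphi$ for all $j\ge2$ and all such pairs of lists.

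On this event we prove by induction on $i$ that $\|P_{V_j^i}u_j\|^2\le\varphi$ whenever $j>i$. This is trivial for $i=0$. Let $j>i+1$. The hypothesis for the adjacent layers shows that the coefficients of $u_j$ through round $i$ have squared sum at most $2\varphi$. Take the actual lists through round $i$ and pad them with zeros. The prescribed run agrees with the actual one through the choice of queries in round $i+1$, which proves the step. The case $j=T$, $i=T-1$ gives the lemma. ■

From now on we assume (2). The next lemma locates the points of low energy.

**Lemma 4** *Let $\|x\|\le R$. Then*
$$E(x)\ge\begin{cases}\tilde\Omega\big(\|x\|^2+\mu_0\|x\|_1\big)-O(1/m),&|t|\le R/2,\\ \tilde\Omega\big(R(R-|t|)\big)-\tilde O(T),&|t|>R/2.\end{cases}$$

PROOF. By symmetry, assume $t\ge0$. Put $\phi=((K+1)\hat t-K)_+$, so that $\phi\le\hat t$. Since $|\mathrm{soft}_\lambda(u+v)|\le|\mathrm{soft}_\lambda(u)+v|$, an interval $J$ contributes at most $\phi^2r_J^2+\|z_J\|^2$ to $2\Phi(y)$.

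For the full interval, $\lambda_J=2R\ge2\|z\|$. Its contribution is at most
$$\mathbb E(\phi r_J+\|z\|\zeta)_+^2+\|z\|^2\mathbb E(\zeta-2)_+^2\le\Big(\phi r_J+\frac{\|z\|}{\sqrt2}\Big)^2+\frac{\|z\|^2}{100}\le4\phi^2r_J^2+0.7\|z\|^2 .$$
The coordinates contribute at most $\ell\|z\|^2$ in total. By (3), $w^*=\mathrm{soft}_{\mu_0}(Dy)$ satisfies
$$\|w^*\|^2\le(s-0.3)\|z\|^2+\tilde O(T\hat t^2)+2/m.\tag{8}$$

By strong convexity, the terms of $E$ that involve $w$ are at least $\frac12\|w-w^*\|^2-\frac12\|w^*\|^2$. The chain term is at least $-0.07\|z\|^2$, and $\hat t\langle\beta,z\rangle\le0.03\|z\|^2+O(T\hat t^2)$. Together with (8), this leaves $0.05\|z\|^2$. Using (8) again to bound $\|w\|$, we get
$$E(x)\ge\tilde\Omega(P)-\tilde O(T\hat t^2)-O(1/m),\tag{9}$$
where
$$P=\|h-ta\|^2+\|z\|^2+\|w\|^2+\mu_0\|z\|_1+(1-\hat t)\mu_0\|h\|_1.$$

Next, $t\|a\|_1\le\|h\|_1+\sqrt{n_a}\|h-ta\|$. By (4), $t=\tilde O(\mu_0\|h\|_1/R+\sqrt P)$. Multiplying by $d=\min\{t,R-t\}$ gives $d^2\le dt=\tilde O(P+d\sqrt P)$, and hence $dt=\tilde O(P)$. For $t>R/2$, this and (9) prove the claim.

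For $t\le R/2$, it gives $t^2=\tilde O(P)$. The bound on the first column of $D$ also gives
$$E(x)\ge\tfrac13\mu_0\|w\|_1-\tilde O(P+T\hat t^2).$$
Take a convex combination of this inequality, with a small weight $\tilde\Omega(1)$, and (9). The term $\tilde O(T\hat t^2)=\tilde O(P/K^2)$ is absorbed, and the claim follows. ■

We call $x$ *anchored* if $\|x\|\le R$ and $\hat t\ge1-K^{-4/3}$. In that case $\|x-x^0\|^2\le2R(R-t)\le2R^2K^{-4/3}$. An anchored point can be nearly stationary only if it contains the end of the chain.

**Lemma 5** *Let $x$ be anchored. Suppose that for some $x'$, $g\in\mu_0\partial\|x'\|_1$ and $\theta\in\mathbb R$,*
$$\|x-x'\|\le1/\ell,\qquad\|Qx+g+\theta x\|\le1/\ell.\tag{10}$$
*Then $\|z_T\|\le48$ and $\langle u_T,z_T\rangle\ge1/2$.*

PROOF. *Step 1: eliminating $w$.* By (4), both $\langle g,x^0\rangle$ and $\langle Qx^0,x^0\rangle$ are $O(R^2\ell^{-4})$ in absolute value. Pairing (10) with $x^0$ therefore gives $|\theta|=O(\ell^{-4})$. The $w$-rows of (10) give
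$$\|(1+\theta)w-\mathrm{soft}_{\mu_0}(Dy)\|=O(1/\ell).$$

Let $\phi=(K+1)\hat t-K=1-o(1)$. Gaussian integration by parts yields
$$\nabla_{z_j}\Phi(y)=sz_j-\sum_{J\ni j}\pi_Jz_j-\mathrm{clip}_\tau(\ell z_j),\qquad\pi_J=\mathbb P\big(\phi r_J\le\|z_J\|\zeta\le(2K+\phi)r_J\big).$$
Substitute these relations and (3) into the $z$-rows of (10). Since $\mu_0\sqrt{mT}=o(1)$ and $\tau\sqrt m=O(1)$, we obtain, uniformly in $j$,
$$\|\omega_jz_j+\chi_j-\gamma I_j\|=o(1),\tag{11}$$
where
$$\omega_j=\theta+\frac{s\theta+\sum_{J\ni j}\pi_J}{1+\theta},\quad\chi_j=\mathrm{clip}_\tau(\ell z_j)-\Big(\tau-\frac{\gamma\nu}2\Big)\mathbf 1,\quad I_j=M_jz_{j-1}+M_{j+1}^\top z_{j+1}.$$
Here $M_1z_0:=u_1$ and $M_{T+1}:=0$. From $v\,\mathrm{clip}_\tau(\ell v)\ge\tau|v|-\tau^2/\ell$ we get
$$\chi_j\le\frac{\gamma\nu}2\mathbf 1,\qquad\langle\chi_j,z_j\rangle\ge\frac{\gamma\nu}2\|z_j\|_1+\tau\|z_j^-\|_1-o(1).\tag{12}$$

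*Step 2: bounding the layers.* Call $J$ heavy if $\|z_J\|\ge4r_J$. A maximal heavy interval satisfies $\|z_J\|\le Kr_J$. For the full interval this follows from $\|z\|\le R$. For any other it follows because the parent is not heavy. Hence $\pi_J\ge\mathbb P(1/4\le\zeta\le2)>1/3$.

Let $U$ be the union of the maximal heavy intervals. Then $\omega_j\ge0.3$ on $U$ and $\|z_U\|^2\ge48^2|U|$, while $\|z_j\|<48$ outside $U$. Thus
$$\|I_U\|\le28\big(\|z_U\|^2+48^2|U|\big)^{1/2}\le40\|z_U\|.$$
Pair (11) with $z_j$, sum over $U$, and use (12). This gives $0.3\|z_U\|^2\le(0.2+o(1))\|z_U\|^2$. So $U$ is empty and all $\|z_j\|\le48$.

Now $\pi_J\le\exp(-r_J^2/(4\|z_J\|^2))$. The intervals with $|J|>1$ therefore contribute $o(1)$ to $\omega_j$. Since $e^{-9}<\gamma/4$,
$$-o(1)\le\omega_j\le2,\qquad\omega_j\le\gamma/4\ \text{ if }\|z_j\|\le2.\tag{13}$$

*Step 3: propagation.* In this step the implied constants do not depend on $\delta$, and all $o(1)$ terms are at most $\delta$. Pairing (11) with $z_j$ and using (12) gives $\nu\|z_j\|_1=O(1)$ and $\nu\|z_j^-\|_1=O(\sqrt\delta)$. Hence $z_j$ and $v_j$ lie in a bounded multiple of $\mathcal K$.

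Put $\xi_j=\langle v_j,z_j\rangle$, $\xi_0=1$ and $\xi_{T+1}=0$. Then $\langle u_j,z_j\rangle=\xi_j+O(\delta)$, and (2) gives
$$\langle I_j,z_j\rangle=(\xi_{j-1}+\xi_{j+1})\xi_j+O(\delta^{1/4}),\qquad\langle I_j,v_j\rangle=\xi_{j-1}+\xi_{j+1}+O(\delta^{1/4}).$$
Let $\bar\omega_j=\omega_j/\gamma$ and $c_j=\xi_{j-1}+\xi_{j+1}-\frac12$. Pair (11) with $z_j$ and with $v_j$, using (12), $\xi_j\le\nu\|z_j\|_1$ and $\nu\|v_j\|_1=1+O(\delta)$. For some $\eta=O(\delta^{1/4})$ we obtain
$$\xi_j\ge-\eta,\qquad\bar\omega_j\|z_j\|^2\le c_j\xi_j+\eta,\qquad\bar\omega_j\xi_j\ge c_j-\eta.\tag{14}$$

Fix $\delta$ small, and suppose that $\xi_{j-1}\ge1$. Then $\bar\omega_j\xi_j\ge1/4$. By the lower bounds in (13) and (14), both factors are positive. Since $\xi_j\le50$, we have $\bar\omega_j\ge1/200$. If $\|z_j\|\le2$, then (13) gives $\xi_j\ge1$. Otherwise (14) gives
$$4<\|z_j\|^2\le\xi_j^2+\eta(1+\xi_j)/\bar\omega_j,$$
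and again $\xi_j\ge1$. By induction $\xi_T\ge1$, so $\langle u_T,z_T\rangle\ge1/2$. ■

### 3.3 Complexity analysis on the Stiefel manifold

In Lemmas 6–8, $X$ denotes an $\epsilon$-stationary point of the instance (6) *multiplied by $R$*, so that $X^\top X=R^2I$. Let $X_b$ be its $b$-th block of rows, and call the $c$-th column $X_{bc}$ of $X_b$ a *cell*. Then
$$F(X/R)-F(X^0)=\frac1{6\ell R^2}\sum_{b,c}E(X_{bc}).\tag{15}$$
By Definition 1 and Assumption 1(ii), there are $X'$, $G\in\mu_0\partial\|X'\|_1$ and a symmetric $\Theta$ with
$$QX_b+G_b+X_b\Theta=\Xi_b\quad(1\le b\le p),\qquad\|\Xi\|_F,\ \|X-X'\|_F\le e:=\sqrt p\,\ell^{-C}.\tag{16}$$

We must extract from (16) one cell that satisfies (10). The next lemma does so without any bound on $\Theta$. It is the reason for the profile $a_i\propto i^{-1/2}$.

**Lemma 6** *Suppose that $x=X_{bc}$ is anchored, and let $Y$ consist of the other columns of $X_b$. Then some $\theta\in\mathbb R$ satisfies*
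$$\|Qx+G_{bc}+\theta x\|=\tilde O(\eta),\qquad\eta:=\|\Xi_b\|_F+\frac{\|Y\|_F^2+\mu_0\|Y\|_1}R .$$

PROOF. Put $f=Qx+G_{bc}$, and let $G'$ consist of the other columns of $G_b$. Multiply (16) on the right by $X_b^\top$. Since $X_b\Theta X_b^\top$ is symmetric,
$$fx^\top-xf^\top=Z-Z^\top,\qquad Z=\Xi_bX_b^\top-QYY^\top-G'Y^\top .$$
Let $v,v'$ have entries in $\{0,\pm1\}$, with at most $j$ nonzero entries each. Then
$$|v^\top G'Y^\top v'|\le\|G'^\top v\|_\infty\|Y^\top v'\|_1\le j\mu_0\|Y\|_1.$$
Bounding the other two terms of $Z$ by their spectral norms gives
$$|\langle v,f\rangle\langle v',x\rangle-\langle v,x\rangle\langle v',f\rangle|=\tilde O(jR\eta).\tag{17}$$

For a power of two $j\le n_a$, let $\mathbf 1_j$ indicate the first $j$ coordinates of $h$. Since $x$ is anchored, (4) gives $\langle\mathbf 1_j,x\rangle=\tilde\Omega(R\sqrt j)$. Set $\theta_j=-\langle\mathbf 1_j,f\rangle/\langle\mathbf 1_j,x\rangle$. By (17), $|\theta_{2j}-\theta_j|=\tilde O(\eta/R)$. There are $O(\ell)$ scales, so $|\theta_j-\theta_1|=\tilde O(\eta/R)$.

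Now use (17) with $v'=\mathbf 1_j$, together with $|\langle v,x\rangle|\le R\sqrt j$. We obtain
$$|\langle v,f+\theta_1x\rangle|=\tilde O(\sqrt j\,\eta).$$
Hence the $j$-th largest entry of $f+\theta_1x$ in absolute value is $\tilde O(\eta/\sqrt j)$. The block has $\tilde O(n_a)$ rows, so summing the squares proves the claim with $\theta=\theta_1$. ■

**Lemma 7** *Suppose that $F(X/R)\le F(X^0)+T\epsilon^2$, and that either $K=\ell^C\sqrt T$ or $X$ is block diagonal. Then some cell, up to sign, is anchored and satisfies (10).*

PROOF. By (15), $\sum E(X_{bc})\le pT$. Call a cell large if $|t|>R/2$, and small otherwise. In each block of rows, the squares of the numbers $t$ sum to at most $R^2$, so there are at most three large cells. Lemma 4 gives
$$\sum_{\rm small}\big(\|X_{bc}\|^2+\mu_0\|X_{bc}\|_1\big)+\sum_{\rm large}R(R-|t_{bc}|)=\tilde O(pT).\tag{18}$$
The total squared norm is $pR^2$, and each cell has norm at most $R$. So at least $p/2$ cells are large, and at least $p/6$ blocks contain one.

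By averaging, one such block $b$ contributes $\tilde O(T)$ to (18) and satisfies $\|\Xi_b\|_F+\|X_b-X'_b\|_F=O(\ell^{-C})$. A large cell in it has $1-|\hat t|=\tilde O(K^{-2})$. Changing the sign of $X$ if necessary, this cell is anchored, and all other cells of the block are small.

Lemma 6 now applies with $\eta=\tilde O(\ell^{-C}+T/R)$. If $K=\ell^C\sqrt T$, then $T/R\le\ell^{-C}$. If $X$ is block diagonal, then $Y=0$ and the term $T/R$ is absent. In both cases (10) follows. ■

Near the initial point, stationarity itself forces an almost block diagonal form.

**Lemma 8** *If $\|X-RX^0\|\le RK^{-2/3}$, then some cell is anchored and satisfies (10).*

PROOF. Let $A$ and $U$ be the $p\times p$ matrices formed by the first coordinates of $X_{bc}$ and of $-QX_{bc}$. In the spectral norm,
$$A=Ra_1I+O(RK^{-2/3}),\qquad U=\mu_0(1+a_1\|a\|_1)I+\tilde O(RK^{-2/3}).$$
Since $a_1=\tilde\Omega(1)$, the matrix $\Theta_1=\mathrm{sym}(A^{-1}U)$ satisfies
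$$\|\Theta_1\|=\tilde O(1),\qquad\Theta_1\succeq-\tilde O(K^{-2/3})I.$$
The first row of each block of (16) gives $\|A\Theta-U\|_F\le e+\mu_0p\le2e$. Hence $\|\Theta-\Theta_1\|_F=\tilde O(e/R)$. So (16) holds with $\Theta_1$ in place of $\Theta$ and a residual of norm $\tilde O(e)$.

Split $X=X_d+X_o$ into diagonal and off-diagonal cells, and put $\sigma=\|X_o\|_F$. Evaluated at $X_d$, the formula for $\Theta_1$ gives a diagonal matrix. The off-diagonal part of $\Theta_1$ therefore has Frobenius norm $\tilde O(\sigma/R)$, and
$$\|(X\Theta_1)_o\|_F=\tilde O(\sigma).\tag{19}$$
From $X^\top X=R^2I$ we get $2\,\mathrm{sym}(X^\top X_o)=X_o^\top X_o+\mathrm{diag}(X_o^\top X_o)$. Thus
$$\langle X_o,X\Theta_1\rangle\ge-\tilde O(K^{-2/3})\sigma^2.\tag{20}$$

Project each off-diagonal cell of $X'$ radially onto the ball of radius $R/4$. This preserves the subgradient $G$ and does not increase $\|X-X'\|_F$. Pair the stationarity equation with $X'_o$, and note that $x^\top Qx+\mu_0\|x\|_1=E(2x)/2$. By (19) and (20),
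$$\tfrac12\sum_{b\ne c}E(2X'_{bc})\le\tilde O(K^{-2/3})\sigma^2+\tilde O\big(e(\sigma+e)\big).$$
By Lemma 4, the left side is at least $\tilde\Omega(\|X'_o\|_F^2)-O(p^2/m)$. Since $p^2/m\le e^2$, it follows that $\sigma=\tilde O(e)$.

The diagonal cells of the stationarity equation now give
$$\sum_b\Big(\|QX_{bb}+G_{bb}+(\Theta_1)_{bb}X_{bb}\|^2+\|X_{bb}-X'_{bb}\|^2\Big)=\tilde O(p\ell^{-2C}).$$
Hence some $X_{bb}$ satisfies (10). The $b$-th columns of $X$ and $RX^0$ both have norm $R$, so their squared distance is $2R(R-t_{bb})$. This is at most $R^2K^{-4/3}$, so the cell is anchored. ■

**Theorem 9** *There is an absolute constant $C_0$ with the following property. Let $B\ge1$, $p\ge1$, $0<\epsilon\le1$ and $q\le\kappa^B$, where $\kappa=p/\epsilon^2$ exceeds a constant depending on $B$. In each case below, there are $n\le\kappa^{C_0B}$, $\mu>0$, $X^0$ and a distribution of matrices $0\preceq\Sigma\preceq I$ on which every method of width $q$ with at most $N$ rounds succeeds with probability at most $1/100$. Success means returning an $\epsilon$-stationary $X$ with the stated property.*

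*(i) $N=\sqrt\kappa/\log^{C_0}\kappa$, and $F(X)\le F(X^0)+N\epsilon^2$.*

*(ii) $N=\kappa/\log^{C_0}\kappa$, and $\|X-X^0\|\le r$. Here $r\ge\log^{-C_0}\kappa$ is a known radius supplied with the distribution, and every instance has a global minimizer within spectral distance $r/2$ of $X^0$.*

*(iii) $N=\kappa/\log^{C_0}\kappa$, $X$ is block diagonal, and $F(X)\le F(X^0)+N\epsilon^2$. Here $\Sigma$ and $X^0$ each consist of $p$ identical diagonal blocks.*

PROOF. Use the instance (6), conditioned on (2). Take $K=\ell^C\sqrt T$ in case (i), and $K=\ell^C$ otherwise. Take $r=K^{-2/3}$ in case (ii). By the maximality of $\ell$, we have $N\le T-2$ for a suitable $C_0$.

One round amounts to $pq$ products with $Q$, and the output has $p^2$ cells. The method can thus be simulated in the model of Lemma 3. Since (2) has probability $1-o(1)$, that lemma remains valid after conditioning. With probability $1-o(1)$, every cell of the output satisfies $|\langle u_T,z_T\rangle|\le\|z_T\|/100$.

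If the method succeeds, then Lemma 7 or Lemma 8, followed by Lemma 5, gives a cell of the rescaled output with $|\langle u_T,z_T\rangle|\ge1/2$ and $\|z_T\|\le48$. This contradicts the preceding bound.

It remains to locate a minimizer in case (ii). Let $x^*$ minimize $E$ on the sphere of radius $R$, with $t\ge0$. For $0\le\alpha\le1$ we have $E(\alpha x)\ge\alpha^2E(x)$. Hence the energies of the cells in any column of norm $R$ sum to at least $E(x^*)$. By (15), $I_p\otimes x^*/R$ is a global minimizer. Since $E(x^*)\le0$, Lemma 4 gives
$$\|x^*-x^0\|^2=2R(R-t)=\tilde O(T).$$
The distance to $X^0$ is therefore $\tilde O(1/K)\le r/2$. ■

## 4 Comparison with algorithms

The following upper bound is the usual argument for the general sc heme known as the generalized power method [12]. Its subproblem needs no further products with $\Sigma$, although it may be expensive to solve.

**Proposition 10** *For every instance of (1), a method of width $p$ finds an $\epsilon$-stationary $X$ with $F(X)\le F(X^0)$ in $\lceil36p/\epsilon^2\rceil+1$ rounds. When $\Sigma$ and $X^0$ consist of $p$ identical diagonal blocks, the output can be chosen to have this form too.*

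PROOF. Let $X^{j+1}$ minimize $\mu\|X\|_1-\langle(\Sigma+I)X^j,X\rangle$ over $\mathrm{St}(n,p)$, and put $\Delta_j=\|X^{j+1}-X^j\|_F$. Expanding the quadratic gives
$$F(X^{j+1})\le F(X^j)-\Delta_j^2/2.$$
The optimality condition shows that $X^{j+1}$ is $2\Delta_j$-stationary.

Comparison with a matrix of coordinate vectors gives $F(X^1)\le\mu\|X^1\|_1\le\mu p+4p$, while $\min F\ge\mu p-p/2$. Hence $\sum_{j\ge1}\Delta_j^2\le9p$, which proves the bound.

For block diagonal data, minimize over each unit column separately. A minimizer exists in that column's own block, because moving outside mass to one coordinate of the block, with the favorable sign, does not increase the objective. The resulting columns are orthogonal, so they solve the subproblem. ■

Thus Theorem 9(iii) is sharp up to logarithmic factors for $q\ge p$. On the instances of case (ii), the output of Proposition 10 has identical diagonal cells with $E\le0$. By Lemma 4, it lies in the required ball after a change of sign. So that bound is attained as well.

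**Remark 11** *(i) One iteration of iRG-ADMM on (1) is one round of width $p$. Products with $\Sigma$, tangent projections, polar and QR retractions, transport by projection and soft thresholding all preserve block diagonal form. Theorem 9(iii) therefore covers iRG-ADMM with these operations and block diagonal initial variables, for every choice of penalty, step size and inertia. It also covers ManPG. Its subproblem has a unique solution, which is invariant under changing the signs of one block of rows and of the corresponding column.*

*(ii) The implicit Lipschitz subgradient property of [1, Definition 1], applied with $u=v$, forces a convex penalty to have at most one subgradient at each point. The bound in [1] therefore does not cover the $l_1$-norm itself. Theorem 9 nevertheless limits results under that assumption. Replace $\mu\|\cdot\|_1$ by its Moreau envelope with $L$-Lipschitz gradient. The values change by at most $\mu^2np/(2L)$, and each gradient is a subgradient of $\mu\|\cdot\|_1$ at distance at most $\mu\sqrt{np}/L$. For polynomially large $L$, the same lower bounds on the number of rounds follow.*

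*(iii) The growth in $p$ refers to a fixed accuracy in the Frobenius norm. If only the root mean square residual per column is prescribed, then $\kappa$ does not depend on $p$. Our bounds are consistent with the experiments in [1], which use random data and a relative stopping rule.*

## 5 Conclusion

We have shown that, at a fixed Frobenius accuracy and in polynomial dimension, no descent guarantee for SPCA based on block products with the covariance matrix can be independent of the number of components. Up to logarithmic factors, the order $p/\epsilon^2$ cannot be improved by methods that preserve block structure, nor by any method asked to refine a warm start locally.

For unrestricted methods that need only decrease the objective, our bound is $\sqrt p/\epsilon$. The loss comes from the term $(\|Y\|_F^2+\mu_0\|Y\|_1)/R$ in Lemma 6, which allows a few displaced columns to hold the others in place. Whether an algorithm can exploit this effect remains open. Our instances also use a small $\mu$, and the oracle does not give separate access to a data matrix $H$ with $\Sigma=H^\top H$. Removing either restriction is a topic for future work.
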